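# Greedy 1-Wasserstein Approximations Characterize Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tree, optimal transport (OT) is solved exactly by scanning the pairs of points in a fixed order and matching greedily. We ask which other ground metrics admit a nearly optimal scanning order, and show that for graph metrics the answer is Gromov hyperbolicity. We first prove that on any $\delta$-hyperbolic space, sorting pairs by Gromov product approximates every 1-Wasserstein distance within $4\delta$, whatever the number of points. In hyperbolic space of any dimension, Euclidean greedy matching on Poincaré coordinates has error at most $\ln 16$. Greedy matching on a line has no such guarantees. We then prove the converse: on every graph of large hyperbolicity $\delta$, the best embedding for greedy matching has additive error $\Theta(\delta)$ and approximation ratio $\delta^{\Theta(1)}$.

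## 1 INTRODUCTION

Optimal transport compares two distributions through the cheapest way of moving one onto the other. In document retrieval (Kusner et al., 2015), many such comparisons share one vocabulary, so it pays to replace the ground metric once and for all by a structure on which transport is easy.

Flowtree (Backurs et al., 2020) computes a transport plan on a tree and prices it in the true metric. Houry et al. (2024) made explicit that tree transport is a greedy matching, reduced it to greedy matching on a line, and suggested running the greedy algorithm on embeddings other than trees. This raises a question: *if every embedding is allowed, on which ground metrics can greedy matching be accurate for all inputs?*

Earlier work treats either exact optimality or a particular order. Hoffman (1963) characterized the orders for which greedy transport is always optimal, and Alon et al. (1989) showed how to find them. Luo and Yang (2026) give transport bounds when the Monge inequalities fail. Sorting by true distance can lose a polynomial factor even on a line (Reingold and Tarjan, 1981), although it performs well for very concave costs (Ottolini and Steinerberger, 2025).

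Gromov hyperbolic spaces are natural candidates, since tree algorithms often extend to them with additive error (Chepoi and Estellon, 2007). However, Gromov's approximating tree has error $2\delta\log_2N$ on $N$ points (Gromov, 1987). Random tree-like embeddings remove the dependence on $N$ under extra assumptions such as bounded local geometry (Krauthgamer and Lee, 2006; Gartland, 2024). The closest analogue of our question concerns the travelling salesman problem. There, hyperbolic graphs have good universal orders, but bounded degree is needed and the converse fails (Erschler and Mitrofanov, 2020).

For transport, we show that hyperbolicity is both sufficient and necessary. Our contributions are as follows:

- We give a deterministic greedy order with additive error $4\delta$ on every $\delta$-hyperbolic space. In the Poincaré ball, used for hierarchical word embeddings (Nickel and Kiela, 2017), Euclidean greedy matching has error at most $\ln16$.
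- We show that line embeddings can incur error $\ln N-O(1)$ on spaces with $\delta=O(1)$, and random line embeddings $\Omega(\ln\ln N)$.
- We prove that on every graph, every embedding incurs error $\Omega(\delta)-1$ and ratio $\Omega(\delta^{\varepsilon})$ for an absolute $\varepsilon>0$, while ratio $O(1+\delta^{0.37})$ is achievable. The lower bound on the ratio is the main technical result.

## 2 BACKGROUND

Let $(\mathcal X,d)$ be a finite metric space. For probability measures $\mu,\nu$ on $\mathcal X$, the 1-Wasserstein distance $W(\mu,\nu)$ is the minimum of $\sum_{x,y}\Pi_{x,y}d(x,y)$ over couplings $\Pi$ of $\mu$ and $\nu$. We write $TV(\mu,\nu)=\frac12\|\mu-\nu\|_1\le1$. Graphs are finite, connected and unweighted, and carry their shortest-path metric.

### 2.1 Greedy Orders

**Definition 1** (Greedy order). A *greedy order* is a total order $\prec$ on $\mathcal X\times\mathcal X$. The greedy algorithm scans the pairs $(x,y)$ in this order and sends from $x$ to $y$ as much mass as the remaining supply and demand allow. Let $\tilde W(\mu,\nu)$ be the cost of its plan for the true distance $d$, and set
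$$\mathrm{Err}(\prec)=\sup_{\mu,\nu}\,(\tilde W-W),\qquad \mathrm{Ratio}(\prec)=\sup_{\mu\ne\nu}\,\tilde W/W.$$
The order is *symmetric* if $(x,y)$ and $(y,x)$ are consecutive for all $x\neq y$.

An embedding of $\mathcal X$ in any metric space, with a fixed rule for ties between unordered pairs, induces a symmetric order. Conversely, every symmetric order that starts with the diagonal pairs $(x,x)$ comes from an embedding: give the other pairs increasing distances in $[1,2]$. All the orders we construct are of this kind.

### 2.2 Gromov Hyperbolicity

**Definition 2** (Hyperbolicity (Gromov, 1987)). The *Gromov product* at $o$ is $(x|y)_o=\frac12(d(o,x)+d(o,y)-d(x,y))$. The *hyperbolicity* of $\mathcal X$ is the least $\delta\ge0$ such that
$$(x|z)_o\ge\min\big((x|y)_o,(y|z)_o\big)-\delta\qquad\text{for all }o,x,y,z.$$
Equivalently, among the three perfect matchings of any four points, the two largest costs differ by at most $2\delta$.

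Trees have $\delta=0$, and there $(x|y)_o$ is the depth of the lowest common ancestor of $x$ and $y$.

## 3 GREEDY MATCHING BEYOND TREES

Our upper bounds start from Hoffman's exchange argument, with an error term. All proofs are in the appendices.

**Proposition 1.** *Let $\prec$ start with the diagonal pairs, and let $\Delta\ge0$. Suppose that*
$$d(x,y)+d(x',y')\le d(x,y')+d(x',y)+\Delta\tag{1}$$
*whenever $x\ne y$ and $(x,y)$ precedes both $(x,y')$ and $(x',y)$. Then $W\le\tilde W\le W+\Delta\cdot TV(\mu,\nu)$.*

### 3.1 Method 1: Sorting by Gromov Products

Fix any $o\in\mathcal X$. The *Gromov order* lists the diagonal pairs, then the other pairs by decreasing $(x|y)_o$. It imitates bottom-up matching on a tree without building a tree.

**Proposition 2.** *The Gromov order satisfies $\tilde W\le W+4\delta\cdot TV(\mu,\nu)$.*

For $\delta=0$, this recovers the optimality of greedy matching on trees. Treating short pairs first turns it into a sublinear multiplicative bound.

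**Proposition 3.** *On a graph, let $D=\max(1,\delta)$. List the pairs at distance at most $D$ by increasing distance, then the others in the Gromov order. This order has ratio at most $15\,D^{\log_3(3/2)}$.*

### 3.2 Method 2: Euclidean Matching in the Poincaré Ball

The hyperbolic distance on the open Euclidean unit ball is given by
$$\sinh\frac{d(x,y)}2=\frac{\|x-y\|}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}.\tag{2}$$
Sorting by $d$ has unbounded error, because the Reingold–Tarjan instances fit on a geodesic. Sorting by the numerator of (2) does much better.

**Proposition 4.** *In the Poincaré ball of any dimension, sorting pairs by increasing Euclidean distance gives, for the hyperbolic cost, $\tilde W\le W+\ln16\cdot TV(\mu,\nu)$.*

In the disc, dynamic bichromatic closest-pair structures (Eppstein, 1995; Chan, 2010) compute this plan in near-linear expected time.

### 3.3 Comparison with Lines and Trees

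An injective map $f:\mathcal X\to\mathbb R$ orders pairs by $|f(x)-f(y)|$. This covers greedy matching on a slice. It also covers Flowtree, when ties are broken by the tree-to-line reduction of Houry et al. (2024, Proposition 4).

**Proposition 5.** *For arbitrarily large $N$:*

*(a) There are $N$ points in the hyperbolic plane on which every $f$ has additive error at least $\ln N-O(1)$.*

*(b) There is an $N$-point space with $\delta\le\ln2$ on which, for every random $f$, some fixed $\mu,\nu$ satisfy $\mathbb E[\tilde W]-W\ge(\frac1{16}-o(1))\ln\ln N$.*

For hyperbolic plane data, moving from a one-dimensional to a two-dimensional embedding therefore reduces the error from logarithmic to constant.

## 4 NECESSITY OF HYPERBOLICITY

The following bounds hold on every graph, in terms of its own hyperbolicity $\delta$.

**Proposition 6.** *On every graph, every greedy order satisfies $\mathrm{Err}(\prec)\ge\delta/13500-1$.*

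**Proposition 7.** *There is an absolute constant $\varepsilon>0$ such that, on every graph, every symmetric greedy order satisfies $\mathrm{Ratio}(\prec)\ge\delta^\varepsilon/240$.*

With Propositions 2 and 3, they answer our question.

**Corollary 1.** *For a family of graphs, the following are equivalent:*

1. *The hyperbolicity is uniformly bounded.*
2. *Greedy matching on suitable embeddings has uniformly bounded additive error.*
3. *Greedy matching on suitable embeddings has uniformly bounded approximation ratio.*

For example, a path has an exact embedding. After one edge is added to close it into an $N$-cycle, every embedding loses a factor $N^{\Omega(1)}$.

Some assumption like the graph structure is needed. By Proposition 1, every four-point metric has an exact order, however large $\delta$ is: after the diagonal, sort pairs by the cost of the perfect matching containing them.

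## 5 CONCLUSION

Greedy transport is accurate well beyond trees, and on graphs its reach is exactly Gromov hyperbolicity. The best additive error is determined up to constants. The best ratio is determined only up to a polynomial, since our $\varepsilon$ is very small and far from $\log_3(3/2)\approx0.369$. We also leave open whether Proposition 7 holds for nonsymmetric orders, and which graphs admit good random orders.

## References

M. Ajtai, V. Chvátal, M. Newborn, and E. Szemerédi. Crossing-free subgraphs. *Annals of Discrete Mathematics*, 12, 1982.

N. Alon, S. Cosares, D. Hochbaum, and R. Shamir. An algorithm for the detection and construction of Monge sequences. *Linear Algebra and its Applications*, 114/115, 1989.

A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, and T. Wagner. Scalable nearest neighbor search for optimal transport. In *ICML*, 2020.

M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

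J. Chalopin, V. Chepoi, P. Papasoglu, and T. Pecatte. Cop and robber game and hyperbolicity. *SIAM Journal on Discrete Mathematics*, 28, 2014. arXiv:1308.3987.

T. Chan. A dynamic data structure for 3-D convex hulls and 2-D nearest neighbor queries. *Journal of the ACM*, 57, 2010.

V. Chepoi and B. Estellon. Packing and covering δ-hyperbolic spaces by balls. In *APPROX*, 2007.

D. Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. *Discrete & Computational Geometry*, 13, 1995.

A. Erschler and I. Mitrofanov. Spaces that can be ordered effectively: virtually free groups and hyperbolicity. arXiv:2011.01732, 2020.

C. Gartland. Hyperbolic metric spaces and stochastic embeddings. arXiv:2406.10986, 2024.

M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

A. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

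G. Houry, H. Bao, H. Zhao, and M. Yamada. Fast 1-Wasserstein distance approximations using greedy strategies. In *AISTATS*, 2024.

R. Krauthgamer and J. Lee. Algorithms on negatively curved spaces. In *FOCS*, 2006.

M. Kusner, Y. Sun, N. Kolkin, and K. Weinberger. From word embeddings to document distances. In *ICML*, 2015.

L. Luo and J. Yang. From cone geometry to Monge structure: local defects and global regret in high-dimensional optimal transport. arXiv:2606.04695, 2026.

M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. In *NeurIPS*, 2017.

A. Ottolini and S. Steinerberger. Greedy matching in optimal transport with concave cost. *Annales Fennici Mathematici*, 50, 2025.

E. Reingold and R. Tarjan. On a greedy heuristic for complete matching. *SIAM Journal on Computing*, 10, 1981.

## A CONSTRUCTION OF HARD INSTANCES

### A.1 Finding a cycle

We view the edges of a graph as unit segments. The next lemma follows the usual way of cutting a polygon out of a fat triangle (Bridson and Haefliger, 1999, Chapter III.H).

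**Lemma A.** *In a graph with $\delta>0$, there are $r\ge\delta/2$, a point $p$, and a simple cycle $\Gamma$ of length at most $30r$ with the following form. It consists of a geodesic $\sigma$ of length $2r$ centred at $p$, and a path avoiding the open ball $O$ of radius $r$ around $p$.*

*Proof.* Let $r$ be least such that each side of each geodesic triangle lies within distance $r$ of the other two. Then $\delta\le2r$, by a bound of Soto (see Chalopin et al., 2014, Proposition 2). By compactness, some triangle $P_1P_2Z$ has a point $p\in[P_1,P_2]$ at distance exactly $r$ from the other two sides. Those sides avoid $O$. Let $\sigma\subset[P_1,P_2]$ be the segment of length $2r$ centred at $p$.

From each end of $\sigma$, continue towards $P_i$. If $d(p,P_i)\le2r$, stop at $Q_i=P_i$. Otherwise stop at distance $2r$ from $p$, and take a geodesic of length at most $r$ to a point $Q_i$ on the other two sides. Each of these two paths avoids $O$ and has length at most $2r$. Also $d(p,Q_i)\le3r$, so $d(Q_1,Q_2)\le6r$.

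Let $[Q_i,Z]$ be the corresponding subsegments of the sides. If $d(Q_1,Z)\le8r$, join $Q_1$ to $Q_2$ through $Z$, with length at most $22r$.

Otherwise take $u\in[Q_1,Z]$ at distance $8r$ from $Q_1$. It is at distance at least $2r$ from a geodesic $[Q_1,Q_2]$, hence within $r$ of some $v\in[Q_2,Z]$. Since $d(p,u)\ge5r$, a geodesic $[u,v]$ avoids $O$. Since $d(v,Q_2)\le15r$, the path $Q_1,u,v,Q_2$ has length at most $24r$.

The ends of $\sigma$ are thus joined outside $O$ by a path of length at most $28r$. Making this path simple gives $\Gamma$. □

### A.2 Going around a cycle with greedy pairs

**Lemma B.** *There is an absolute $\varepsilon>0$ with the following property. Let $\Gamma$ be a cycle of length $n$, with a total order on its unordered pairs of vertices. For each pair, designate one of its two arcs as inner. Then there are disjoint pairs $e_1,\dots,e_k$, called links, such that:*

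*(i) each $e_i$ is the first pair among all the endpoints of $e_i,\dots,e_k$;*

*(ii) some closed walk, made of links and at most $2n^{1-\varepsilon}$ edges of $\Gamma$, winds once around $\Gamma$ when each link is replaced by its inner arc.*

*Proof.* Let $\eta\le2^{-20}$ be an absolute constant, fixed in Step 3. Put $\varepsilon=\eta/64$ and $\beta=1-\varepsilon$. Lengths and distances in this proof are measured along $\Gamma$. Two arcs *overlap* if they share an edge.

**Step 1: the procedure.** We maintain a set of *live* vertices, which cut $\Gamma$ into arcs called *pieces*. Each piece $I$ has a *route*. This is a walk between its endpoints, made of links and edges, that is homotopic to $I$ when links are replaced by their inner arcs. Its *price* $\pi(I)$ is the number of edges in the route, with multiplicity. Initially all vertices are live and each edge is its own route.

> **Algorithm A.** While at least two vertices are live, let $\{z,z'\}$ be the first pair of live vertices, and let $M$ be its inner arc, of length $g$.
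>
> If the other arc is a single piece, make $\{z,z'\}$ a link. Return the route of that piece, closed up by the link.
>
> Otherwise, let $A$ and $C$ be the pieces outside $M$ ending at $z$ and $z'$, named so that their lengths satisfy $a\le c$. Let $B$ be the piece inside $M$ ending at $z$, with length $b$ and other endpoint $y$. Put $\lambda=\min(a,b)$ and perform the first applicable move.
>
> 1. If $g\ge\eta a^{3/4}c^{1/4}$, make $\{z,z'\}$ a link and kill all live vertices of $M$. The new piece $A\cup M\cup C$ is routed through $A$, the link, and $C$.
> 2. If $g\le\lambda^{3/4}c^{1/4}$, kill $z$. The new piece $A\cup B$ is routed through $A$ and $B$.
> 3. Otherwise, make $\{z,z'\}$ a link and kill all live vertices of $M$ except $y$. One new piece is $A\cup B$, routed as in Move 2. The other is $J=(M\setminus B)\cup C$, routed backwards through $B$, then through the link and $C$.
>
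> If only one live vertex remains, return the route of the only piece.

Each new piece is routed through two old pieces, its *parents*, and its price is the sum of theirs.

In Moves 2 and 3 we have $\lambda\le b\le g<\eta c$. In Move 3, the inequalities $\lambda^{3/4}c^{1/4}<g<\eta a^{3/4}c^{1/4}$ also give
$$\lambda=b\le\eta a,\qquad g\ge32b,\qquad g-2b\ge\eta b^{3/4}c^{1/4}.\tag{3}$$
In particular $y\ne z'$, so both endpoints of a link die when it is created. The links are therefore disjoint and satisfy (i). It remains to show that every piece has price at most $2n^\beta$.

**Step 2: records.** A piece $A\cup B$ gains no new link, and we keep track of this loss. When it is formed, we give it a *record* $(z,\lambda,S)$, where $S=C$ in Move 2 and $S=J$ in Move 3.

A new piece also inherits, with multiplicity, each record of its parents whose arc $S$ does not overlap it. There is one exception: $J$ inherits a record from $B$ only if $S$ does not overlap $A\cup M\cup C$.

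Let $(x,\lambda,S)$ be a record of a piece $I$, and put $h=\lambda^{3/4}|S|^{1/4}$. We need four facts.

*(R1) We have $\lambda\le|I|$ and $\lambda\le\eta|S|$. Moreover, $x$ is within distance $|I|$ of $I$, and within distance $h$ of an endpoint of $I$.*

The first two inequalities hold at creation and persist. For the rest, we maintain that $S$ does not overlap $I$, that $\operatorname{dist}(x,S)\le h$, and that $\operatorname{dist}(x,I)\le\min(h,|I|)$. These properties hold at creation and persist when the parent lies inside the new piece.

If $J$ inherits the record from $B$, then $\operatorname{dist}(x,B)\le b$ and $\operatorname{dist}(B,S)\ge a$. Hence
$$\operatorname{dist}(x,J)\le2b\le a-b\le\operatorname{dist}(x,S)\le h,$$
and also $2b\le|J|$. The claim about endpoints follows, because a path from a point of $I$ to $S$ must meet an endpoint of $I$.

*(R2) If a new piece $I'$ does not inherit the record from its parent $I$, then $|S|\le|I'|-|I|$.*

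The live set only shrinks, so $S$ lies within a single piece at every later time. In the ordinary case, $S$ is thus contained in $I'$ and does not overlap $I\subset I'$. In the exceptional case, $S$ lies in one old piece of $A\cup M\cup C$, so $|S|\le c\le|J|-b$.

*(R3) Distinct records with $\lambda\ge\lambda_0$ have positions at least $\lambda_0$ apart.*

When the earlier record is created, its $\lambda$ is the distance to the nearest other live vertex. The position of the later record is still live at that time.

*(R4) The piece $I$ holds at most $(|I|/\lambda)^{1/20}$ copies of the record.*

A record is duplicated only from the piece $B$ in Move 3. By (3), both new pieces are then at least $2^{20}$ times longer than $B$. Lengths never decrease along inheritance. So in the binary tree of copies, each copy in $I$ lies below at most $\frac1{20}\log_2(|I|/\lambda)$ branchings.

**Step 3: records are sparse.** Put $\varphi(t)=\min(t,t^{1/5})$. We claim that if $\eta$ is small enough, then for every piece $I$ of length $\ell$ and every $u>0$,
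$$\sum_{\substack{\text{records of }I\\|S|>\ell/4}}\lambda^{\beta-1/5}\ell^{1/5}\min\Big(1,\frac u{|S|}\Big)\le\frac18\,\ell^\beta\varphi(u/\ell).\tag{4}$$

Group the records by $\lambda\in[\lambda_0,2\lambda_0)$ and $|S|\in[L,2L)$, where $\lambda_0$ and $L$ are powers of two. Nonempty groups have $\lambda_0\le\ell$, $L>\ell/8$ and $L/\lambda_0\ge1/(2\eta)$.

By (R1) and (R3), the number of distinct records in a group is both $O(\ell/\lambda_0)$ and $O((L/\lambda_0)^{1/4})$. Taking the geometric mean, it is
$$O\big((\ell/\lambda_0)^{1/2}(L/\lambda_0)^{1/8}\big)=O\big(\eta^{3/40}(\ell/\lambda_0)^{1/2}(L/\lambda_0)^{1/5}\big).$$
Including the multiplicities from (R4), the group contributes at most
$$O(\eta^{3/40})\;\ell^\beta\,(\lambda_0/\ell)^{\beta-19/20}\,(L/\ell)^{1/5}\min(1,u/L).$$

Since $\beta\ge0.99$, the factors $(\lambda_0/\ell)^{\beta-19/20}$ sum to $O(1)$. The factors $(L/\ell)^{1/5}\min(1,u/L)$ grow geometrically up to $L=u$ and decay geometrically afterwards. Their sum over $L>\ell/8$ is therefore $O(\varphi(u/\ell))$. All implied constants are independent of $\eta$, so a small enough $\eta$ gives (4).

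**Step 4: the price invariant.** Define the *value* of a record in $I$ as
$$\lambda^{\beta-1/5}\,|I|^{1/5}\Big(1-\frac{|I|}{4|S|}\Big)_+,$$
and let $V(I)$ be the total value of the records of $I$. We prove by induction that
$$\pi(I)\le|I|^\beta+\eta V(I).\tag{5}$$
This holds for the initial pieces.

Suppose a parent of length $\ell$ produces a piece of length $\ell+u$. Records with $|S|\le\ell/4$ already have value zero. Every other record loses at most its term in (4). This is immediate if the record is inherited, and follows from (R2) if it is not. The total loss is thus at most $\frac18\ell^\beta\varphi(u/\ell)$.

Let a new piece have parents of lengths $s\le t$, and write its length as $s+\gamma+t$. To obtain (5), it suffices that
$$X=s^\beta+t^\beta-(s+\gamma+t)^\beta+\frac\eta8\Big[s^\beta\varphi\Big(\frac{\gamma+t}s\Big)+t^\beta\varphi\Big(\frac{\gamma+s}t\Big)\Big]$$
be at most $\eta$ times the value of the newly created record, or at most zero if there is none. By homogeneity take $t=1$. Put $\tau=s^{\beta-1/5}$, so that $s\le\tau\le s^{3/4}$.

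If $\gamma\ge2$, the bracket is at most $2(1+\gamma)^\beta$, and $X\le2-(1-\eta/4)3^\beta<0$.

If $\gamma\le2$, the bracket is at most $3\tau+\gamma$. Moreover,
$$s^\beta-s\le\varepsilon s^\beta\ln(1/s)\le5\varepsilon\tau,\qquad(1+s+\gamma)^\beta\ge1+(1-3\varepsilon)(s+\gamma).$$
Therefore
$$X\le\Big(8\varepsilon+\frac{3\eta}8\Big)\tau-\Big(1-3\varepsilon-\frac\eta8\Big)\gamma\le\frac{\eta\tau-\gamma}2.$$

For the piece of Move 1, we have $\gamma\ge\eta s^{3/4}\ge\eta\tau$, so $X\le0$. The same holds for $J$ by (3), since $|J|=b+(g-2b)+c$.

For $A\cup B$, we have $\gamma=0$, and the shorter parent has length $\lambda$. Since $|A\cup B|\le2c\le2|S|$, the new record has value at least $\tau/2$, which covers $X$. This proves (5).

Finally, (4) with $u=n$ gives $V(I)\le n^\beta$. Hence $\pi(I)\le2n^\beta$. □

## B PROOFS

### B.1 Approximation bounds

*Proof of Proposition 1.* The greedy plan is feasible, so $W\le\tilde W$. For the upper bound, maintain a coupling $\Pi$ of the remaining masses, starting from an optimal one.

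Suppose the algorithm sends mass $m>0$ along $(x,y)$. While $\Pi_{x,y}<m$, there are $x'\ne x$ and $y'\ne y$ with $\Pi_{x,y'}>0$ and $\Pi_{x',y}>0$. Both pairs come after $(x,y)$, because every scanned pair has an exhausted endpoint. Move as much mass as possible from them to $(x,y)$ and $(x',y')$. Once $\Pi_{x,y}=m$, remove this entry.

Each unit moved raises the cost by at most $\Delta$ if $x\ne y$. If $x=y$, it does not raise the cost, by the triangle inequality. The greedy plan sends total mass $TV(\mu,\nu)$ off the diagonal, which gives the bound. □

*Proof of Proposition 2.* In the situation of (1), $(x|y)_o$ is at least both $(x|y')_o$ and $(x'|y)_o$. Applying Definition 2 twice along $x',y,x,y'$ gives
$$(x'|y')_o\ge\min\big((x|y')_o,(x'|y)_o\big)-2\delta.$$
Hence $(x|y)_o+(x'|y')_o\ge(x|y')_o+(x'|y)_o-2\delta$. The distances to $o$ cancel, leaving (1) with $\Delta=4\delta$. □

*Proof of Proposition 3.* We use a truncated form of the Reingold–Tarjan recurrence. Let $\kappa=\log_32$. Define $\psi(t)=t^\kappa$ on $[0,3D]$, and extend $\psi$ by its tangent line. For $0\le s\le t$,
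$$\psi\big(s+t+\min(s,D)\big)\le\psi(s)+\psi(t).\tag{6}$$
Indeed, concavity reduces (6) to the case $t=s$. Equality then holds for $s\le D$, and $2\psi(s)-\psi(2s+D)$ is nondecreasing in $s$.

Run the exchanges of Proposition 1 during the first phase. Each portion of mass in $\Pi$ carries a label, initially its transport distance. When portions on $(x,y')$ and $(x',y)$ with labels $s,t$ are exchanged, the resulting portion on $(x',y')$ gets label $s+t+d(x,y)$. It is charged the greedy cost $d(x,y)$, and it takes over the earlier charges of both portions. A portion already on $(x,y)$ is charged $d(x,y)$ and retired, keeping its label.

Before retirement, a label bounds both the transport distance and the charge per unit mass. In each exchange $d(x,y)\le\min(s,t,D)$, so by (6) the mass-weighted sum of $\psi(\text{label})$ never increases. It starts at most $W$, because $\psi(t)\le t$ for integers $t$. Since $\psi(t)\ge\kappa(3D)^{\kappa-1}t$, the mass-weighted sum $\Lambda$ of the final labels is at most $(3D)^{1-\kappa}W/\kappa$.

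After the first phase, every remaining source is more than $D$ away from every remaining target. The remaining mass $m$ and its optimal cost $W'$ thus satisfy $\delta m\le W'$. By Proposition 2, the second phase costs at most $5W'$.

Retired portions account for at most twice their label, and the others for at most six times their label. So $\tilde W\le6\Lambda\le(9/\kappa)D^{1-\kappa}W\le15D^{1-\kappa}W$. □

*Proof of Proposition 4.* In the situation of (1), $\|x-y\|\le\min(\|x-y'\|,\|x'-y\|)$. The triangle inequality then gives
$$\|x-y\|\,\|x'-y'\|\le3\,\|x-y'\|\,\|x'-y\|.$$
Let $a,b,s,t$ be half of $d(x,y),d(x',y'),d(x,y'),d(x',y)$, respectively. By (2), $\sinh a\sinh b\le3\sinh s\sinh t$. Since $|a-b|\le s+t$,
$$\cosh(a+b)\le\cosh(a-b)+3\cosh(s+t)-3\le4\cosh(s+t)-3\le\cosh(s+t+\ln4).$$
This is (1) with $\Delta=2\ln4$. □

### B.2 Lower bounds for lines

*Proof of Proposition 5.* Say that two disjoint pairs *interleave* if they can be named $\{p,p'\}$ and $\{q,q'\}$ with $f(p)<f(q)<f(p')<f(q')$. Take $\mu$ uniform on $\{p,q'\}$ and $\nu$ uniform on $\{q,p'\}$. The first source–target pair is $(p,q)$ or $(q',p')$, so the algorithm matches across the two pairs.

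(a) Draw $K_4$ as a hyperbolic circle of radius $R$ with three radii at equal angles. Subdivide its six paths into steps of length at most $1$, using $N=O(e^R)$ points. Two disjoint paths are a radius and the opposite arc. By the hyperbolic law of cosines, they are at distance at least $R$.

List the branch points as $v_1,\dots,v_4$ by increasing $f$. Let $P$ be the path from $v_1$ to $v_3$, and $Q$ the path from $v_2$ to $v_4$. For $q\in Q$, count the steps of $P$ whose image interval contains $f(q)$. This count is odd at $v_2$ and even at $v_4$, so some step of $Q$ interleaves with a step of $P$. The resulting instance has $W\le1$ and $\tilde W\ge R$.

(b) Let $\rho$ be the metric of a connected 8-regular graph on $N$ vertices. Put $s=1+\rho$ and $d=\ln s$. Given pairs $\{x,y\}$ and $\{z,w\}$, name the points so that $s(x,z)$ is the smallest of the four cross values. Then $s(x,y)\le2s(y,z)$ and $s(z,w)\le2s(x,w)$. Hence $d$ has hyperbolicity at most $\ln2$.

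The crossing lemma (Ajtai et al., 1982), in its standard form, says that any drawing of a simple graph with $N$ vertices and $m\ge4N$ edges has at least $m^3/(64N^2)$ crossings. Drawing the $4N$ edges as semicircles above the line shows that, for every $f$, at least $N^2$ pairs of edges interleave. There are fewer than $8N^2$ pairs of edges in all. Only $O(N^{3/2})$ of them are within $\rho$-distance $\frac12\log_8N$.

Choose two distinct edges and their orientations uniformly at random. Let $\mu$ be uniform on their tails and $\nu$ uniform on their heads, so that $W\le\ln2$. For every $f$, we have $\tilde W\ge\ln\ln N-O(1)$ with probability at least $\frac1{16}-o(1)$. Averaging over $f$ yields a fixed instance as claimed. □

### B.3 Lower bounds for arbitrary embeddings

*Proof of Proposition 6.* Like Chalopin et al. (2014), we pass through a linear isoperimetric inequality. Assume $\delta>0$, and let $e=\lfloor\mathrm{Err}(\prec)\rfloor+1$.

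Let $(x,y)$ be the first pair of distinct points of a vertex set $S$. For all $u,v\in S\setminus\{x,y\}$,
$$d(x,y)+d(u,v)\le d(x,u)+d(y,v)+2e.\tag{7}$$
For $u\ne v$, this follows by taking $\mu$ uniform on $\{x,v\}$ and $\nu$ uniform on $\{y,u\}$. For $u=v$, it is the triangle inequality.

We claim that every closed walk of length $n\ge30e$ has two positions at some graph distance $D\le14e$ whose distance along the walk is at least $D+e$. Suppose not. Cut the walk into arcs of lengths between $2e$ and $3e$. The cut points are then distinct vertices, and we take them as $S$.

Apply (7) with $u,v$ cut points next to $x,y$, respectively. Since $d(u,v)\ge d(x,y)-6e$, we get $d(x,y)\le7e$. The shorter arc from $x$ to $y$ thus has length $\ell\in[2e,8e)$.

Now choose $u,v$ to be the cut points that extend this arc at its two ends, by lengths $\ell_1$ and $\ell_2$. The extended arc is shorter than $14e$, so
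$$d(x,y)+d(u,v)>2\ell+\ell_1+\ell_2-2e\ge\ell_1+\ell_2+2e.$$
This contradicts (7) and proves the claim.

Let $f,g$ be 1-Lipschitz functions. We show by induction that every closed walk of length $n$ satisfies
$$\Big|\oint f\,dg\Big|\le F(n):=225\,e\max(e,\,n-28e).$$
If $n<30e$, subtract a constant so that $|f|\le n/4$ on the walk. The integral is then at most $n^2/4\le225e^2$.

Otherwise, split the walk along a geodesic between the two positions given by the claim. The integrals over the two resulting closed walks add up. Their lengths satisfy $n_1,n_2\le n-e$ and $n_1+n_2\le n+28e$. Whether zero, one or both of them exceed $29e$, we get $F(n_1)+F(n_2)\le F(n)$.

Apply this to the cycle of Lemma A, with $f=(r-d(p,\cdot))_+$ and $g$ the distance to an endpoint of $\sigma$. Only $\sigma$ contributes, and the integral has absolute value $r^2$. Hence $r^2\le225e\max(e,30r)$, which gives $\delta\le2r\le13500e$. □

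*Proof of Proposition 7.* Assume $\delta>0$ and take $\Gamma$ from Lemma A. Let $\omega$ be length measure restricted to the middle half $\sigma_0$ of $\sigma$, so that $\omega(\Gamma)=r$. For each pair of vertices of $\Gamma$, designate an arc of smaller $\omega$-measure as inner. Then
$$\omega(\text{inner arc of }\{z,z'\})\le d(z,z').\tag{8}$$
If both points lie on $\sigma$, this holds because $\sigma$ is a geodesic. If neither lies on $\sigma_0$, one arc has measure zero. In the remaining case, one point is on $\sigma_0$ and the other is outside $O$, so $d(z,z')\ge r/2$.

The symmetric order induces an order on unordered pairs, to which we apply Lemma B. Its closed walk uses at most $T=60r^{1-\varepsilon}$ edges of $\Gamma$. Splitting the walk at repeated vertices yields a simple cycle with nonzero winding number and at most $T$ edges of $\Gamma$.

Suppose $T<r$. Write the links of this cycle, in their order and direction of traversal, as $(x_1,y_1),\dots,(x_k,y_k)$. The signed $\omega$-measure traversed is a nonzero multiple of $r$, and the edges of $\Gamma$ contribute at most $T$. So $k\ge1$, and (8) gives
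$$\sum_id(x_i,y_i)\ge r-T.$$

Let $\mu$ be uniform on the $x_i$ and $\nu$ uniform on the $y_i$. By Lemma B(i) and symmetry, the greedy algorithm matches exactly these links, in their order of creation. Thus $\tilde W\ge(r-T)/k$. Matching $x_{i+1}$ to $y_i$ cyclically shows that $W\le T/k$.

Therefore $\mathrm{Ratio}(\prec)\ge r^\varepsilon/60-1$, and this bound is trivial when $T\ge r$. Since also $\mathrm{Ratio}(\prec)\ge1$, we conclude that $\mathrm{Ratio}(\prec)\ge r^\varepsilon/120\ge\delta^\varepsilon/240$. □
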